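# Complex Step Sizes and the $1/T^2$ Barrier for Finite-Sum Stochastic Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic Gradient Descent (SGD) on a sum of $n$ functions is usually run for $k$ passes, or $T=nk$ steps, with a varying step size. The known lower bounds assume a constant step size, and Safran and Shamir conjectured that varying it cannot substantially help. We study the last iterate and show that the answer depends on whether the step sizes are real. For non-negative steps in the stable range, one two-dimensional quadratic forces a squared error $\Omega(1/T^2)$ under every order and every schedule. Negative steps still leave a polynomial barrier. Complex SGD has no such barrier: an explicit schedule built from a Blaschke product reaches accuracy $\varepsilon$ in $O(\log^{13/2}(1/\varepsilon))$ passes, in any fixed order, without averaging or variance reduction. For non-negative steps we also prove the conjecture for random reshuffling and disprove it for single shuffling.

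## 1. Introduction

When the components of a finite sum have no common minimizer, SGD with a constant step size converges only up to an error horizon. Visiting the components without replacement lowers this horizon, and the resulting rates are well understood [2, 3, 4, 6]. The lower bounds behind this picture concern constant step sizes. Safran and Shamir conjectured that their bounds cannot be substantially improved by non-constant step sizes or by averaging [2, Remark 4]. Rajput, Lee and Papailiopoulos posed upper and lower bounds for varying step sizes as an open problem [3, Section 7]. A recent tabulation of the lower bounds still contains only constant step sizes [5, Table 3].

Our starting point is the complex SGD of Alpay and Battaglia [1]. They show that SGD with the Wirtinger gradient obeys the classical guarantees, error horizon included, and they follow its error along each singular direction. Their step sizes are positive. However, the Wirtinger gradient of a least-squares loss is holomorphic even though the loss is not. A pass of complex SGD is therefore holomorphic in both the iterate and the step size, and Cauchy's theorem can be applied to the schedule. We use this to make a short sequence of complex steps act like an exponentially long sequence of tiny ones. We then prove that real steps cannot do the same, and we use the direction-by-direction analysis to determine what they can do.

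## 2. Notation

We write $\langle z,w\rangle_{\mathbb R}=\operatorname{Re}\langle z,w\rangle$ on $\mathbb C^d$. The open ball with center $z$ and radius $r$ is $B(z,r)$, with $B_r=B(0,r)$, and $\mathbb D$ is the open unit disk. Logarithms are natural. The letters $c,C$ denote positive absolute constants that may change from line to line.

The objective is $F=\frac1n\sum_{i=1}^nf_i$, with $n\ge2$ and minimizer $z_*$. The iterates are
$$z^{(t)}=z^{(t-1)}-\eta_t\,g_{i_t}(z^{(t-1)}),\qquad t=1,\dots,T,\tag{1}$$
where $g_i$ is the gradient of $f_i$.

An *epoch* consists of $n$ steps that use each index once. The order of the indices is:

- fixed under the *cyclic order*;
- drawn uniformly once under *single shuffling*;
- drawn uniformly and independently in each epoch under *random reshuffling*.

## 3. Background

### 3.1. Classical Shuffling SGD

We recall the known lower bounds for comparison only.

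**Theorem 1** (Constant Step Size [2, 3, 4]). *For strongly convex sums of bounded condition number, the worst-case expected suboptimality after $k$ epochs with a constant step size is:*

1. *$\Omega\big(\frac1{(nk)^2}+\frac1{nk^3}\big)$ under random reshuffling, $\Omega\big(\frac1{nk^2}\big)$ under single shuffling, and $\Omega\big(\frac1{k^2}\big)$ under the cyclic order, all on quadratics;*
2. *under arbitrary permutations, $\Omega\big(\frac1{n^3k^2}\big)$ on quadratics and $\Omega\big(\frac1{(nk)^2}\big)$ on smooth convex components.*

The decreasing step sizes analyzed in [8, 9] do not improve these powers of $n$ and $k$. On quadratics, random reshuffling attains its lower bound up to logarithms [6], and reversing every other epoch gives $\tilde O\big(\frac1{(nk)^2}+\frac1{nk^5}\big)$ [3]. Orders computed from the gradients give $\tilde O\big(\frac1{(nk)^2}\big)$ [7]. For fixed $n$, all of these rates are of order $1/T^2$.

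### 3.2. Complex Gradient and Complex Step Sizes

As in [1], the gradient of $f:\mathbb C^d\to\mathbb R$ is $2\nabla_{\bar z}f$.

**Definition** (Quadratic problem). A quadratic problem with parameters $0<\mu\le L$ has, up to additive constants,
$$f_i(z)=\tfrac12z^*A_iz-\operatorname{Re}(b_i^*z),\qquad 0\preceq A_i\preceq LI,\qquad H:=\tfrac1n\textstyle\sum_iA_i\succeq\mu I .$$
Thus $g_i(z)=A_iz-b_i$. We put $\kappa=L/\mu$ and $\sigma=\max_i\|g_i(z_*)\|$.

An epoch is a splitting method for the gradient flow [16]. Complex time steps have long been used to raise the order of such methods [11, 12] and of Euler's method [13, 14]. The classical recursions need a number of stages exponential in the order, so they do not give a polylogarithmic cost.

For products of exact exponentials, real coefficients suffice at every order [11], and the overhead has recently been reduced [15]. Gradient steps behave differently, as Theorem 4 will show.

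## 4. Contributions

First, Section 5 constructs a complex schedule that reaches accuracy $\varepsilon$ in polylogarithmically many epochs (Theorem 2). On quadratic problems, this breaks every rate in Theorem 1.

Next, Section 6.1 shows that complex steps are needed for this. Theorem 3 gives the lower bound $\Omega(1/(nk)^2)$ for every order and every non-negative schedule in the stable range. It removes the constant-step hypothesis from the last-iterate bounds in Theorem 1(2), and it improves the quadratic bound there by a factor $n$. Theorem 4 treats steps of either sign.

Section 6.2 decides the step-size conjecture of [2] for the two random orders. It holds for random reshuffling (Theorem 5) and fails for single shuffling (Theorem 6).

Finally, Section 7 gives applications and states what remains open. The proofs are in Appendices A, B and C.

## 5. Complex SGD with Complex Step Sizes

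### 5.1. Problem Setup

Let $U\subset\mathbb C^d$ be open, let $g=\frac1n\sum_ig_i$, and let $G,\mu,R>0$.

**Assumption 1** (Holomorphic Gradients). Each $g_i$ is holomorphic on $U$ and satisfies $\|g_i\|\le G$ there.

**Assumption 2** (Strong Monotonicity). We have $z_*\in U$ and $g(z_*)=0$. For all $z,w\in U$,
$$\langle g(z)-g(w),z-w\rangle_{\mathbb R}\ge\mu\|z-w\|^2 .$$

**Assumption 3** (Interior Trajectory). The solution of $z'(\tau)=-g(z(\tau))$, $z(0)=z^{(0)}$, exists and satisfies $B(z(\tau),2R)\subset U$ for all $\tau\ge0$.

Put $\Lambda=G/R$ and $\kappa_0=\Lambda/\mu$. Cauchy's estimate gives $\kappa_0\ge2$.

A quadratic problem satisfies the assumptions with
$$R=\|z^{(0)}-z_*\|+\sigma/L,\qquad U=B(z_*,3R),\qquad G=4LR,\tag{2}$$
apart from the trivial case $R=0$. In this case $\Lambda=4L$.

### 5.2. Complex SGD Results

Fix an integer $K\ge1$ and set
$$M=10^6K^4,\qquad \rho=e^{-1/K},\qquad \Theta=(2\lceil K^{3/2}\rceil+1)\pi,\qquad J=M\Theta/\pi .$$
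Define
$$N(\theta)=\frac M\pi(\theta-\sin\theta),\qquad b(\theta)=\frac{\rho(1-e^{i\theta})}{1-\rho^2e^{i\theta}},\qquad \gamma(\theta)=-\frac{2e\sqrt\pi}{KM}\,e^{i\theta}\,b(\theta)^K\,e^{-\theta^2/K^2}.$$
Up to a constant, $\gamma$ is a finite Blaschke product in $\rho e^{i\theta}$ times a Gaussian. The function $N$ is an increasing bijection of $\mathbb R$. For integers $|j|\le J$, let $\theta_j=N^{-1}(j)$, so that $\theta_{\pm J}=\pm\Theta$.

A *block* consists of $2J=O(K^{11/2})$ cyclic epochs, indexed by $j=-J,\dots,J-1$. Every step of epoch $j$ has the step size
$$\eta=\frac{h\,\gamma(\theta_j)}{2n\Lambda},$$
where $h\in(0,1)$ is the absolute constant of Proposition 1 in Appendix A.

**Theorem 2** (Convergence in Polylogarithmic Time). *Suppose Assumptions 1–3 hold, and let $0<\varepsilon\le\frac12$. Put $a=h/(2\kappa_0)$ and $K=\lceil\log\frac1{a\varepsilon}\rceil$, and run $\lceil a^{-1}\log\frac1\varepsilon\rceil$ blocks. Then*
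$$\|z^{(T)}-z_*\|\le\varepsilon\big(\|z^{(0)}-z_*\|+R\big).$$
*The number of epochs is at most $C\kappa_0\log^{13/2}(\kappa_0/\varepsilon)$, and $|\eta_t|\le\frac1{2n\Lambda}$ for all $t$.*

For quadratic problems the schedule depends only on $n,L,\mu,\varepsilon$. If the data are real, one may return $\operatorname{Re}z^{(T)}$ without increasing the error.

*Remark.* The following heuristic explains the construction. The sum $\sum_j\gamma(\theta_j)^p$ resembles $\int\gamma^pN'\,d\theta$. High in the upper half-plane, $\gamma$ decays like $e^{i\theta}$ and $N'$ grows like $e^{-i\theta}$. Raising the contour therefore keeps the term $p=1$, which is the gradient flow, and removes the errors, which have $p\ge2$. The zeros of $N'$ obstruct this deformation, and the factor $b^K$ makes the steps negligible near them.

## 6. Real Step Sizes

### 6.1. Main Lower Bounds

In Theorems 3–5, $n$ is even and the problems are real quadratic problems with $\mu=1$, $L=4$, $\sigma\le2$ and $\|z^{(0)}-z_*\|\le2$. Rescaling gives any $\mu$ and any $L\ge4\mu$. The condition $\eta_t\le\frac15$ then becomes $\eta_t\le\frac1{5\mu}$, which covers the whole stable range $[0,2/L]$ once $L\ge10\mu$.

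Some gap between $\mu$ and $L$ is necessary. If they are equal, the schedule $\eta_t=1/(\mu t)$ is exact after one epoch.

**Theorem 3** (Barrier for Non-Negative Steps). *There is a two-dimensional problem on which, for all indices $i_t$, all step sizes $\eta_t\in[0,\frac15]$ and all $T\ge0$,*
$$\|z^{(T)}-z_*\|\ge\frac1{35(T+1)}.$$

This holds on every trajectory. The indices and steps may therefore be random, adaptive, or chosen with full knowledge of the problem.

**Theorem 4** (Barrier for Signed Steps). *Fix $T\ge1$, indices $i_1,\dots,i_T$ and step sizes $\eta_t\in(-\infty,\frac12]$. There is a two-dimensional problem on which*
$$\|z^{(T)}-z_*\|\ge\frac1{400\,T^2}.$$

### 6.2. Random Reshuffling and Single Shuffling

Suppose the Hessians coincide. Along an eigenvector with eigenvalue $\lambda$, the noise of step $t$ enters the final error with the weight
$$\eta_t\prod_{v>t}(1-\lambda\eta_v).$$
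This is the varying-step form of the directional computation in [1, 10]. Under random reshuffling, cancellation requires the weights to be flat within each epoch, and no schedule achieves this in two directions at once. Under single shuffling, the cancellation may take place across epochs.

**Theorem 5** (Random Reshuffling). *There is a four-dimensional problem on which random reshuffling, with any $k\geq 1$ and any deterministic schedule $\eta_t\in[0,\frac15]$, satisfies*
$$\mathbb E\|z^{(nk)}-z_*\|^2\ge c\Big(\frac1{(nk)^2}+\frac1{nk^3}\Big).$$

**Theorem 6** (Single Shuffling). *Consider any quadratic problem. Let $T=nk$ and $\ell=\lceil\log T\rceil$, and suppose $k\ge100\kappa\ell^2$. Single shuffling with*
$$\eta_t=\frac{32\,\ell^{3/2}}{\mu T}\,\sin^\ell\Big(\frac{\pi t}T\Big)$$
*satisfies*
$$\big(\mathbb E\|z^{(T)}-z_*\|^2\big)^{1/2}\le\frac1T\Big(\|z^{(0)}-z_*\|+\frac{C\kappa\sigma\ell^3}\mu\Big).$$

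The suboptimality lies between $\frac\mu2\|z-z_*\|^2$ and $\frac L2\|z-z_*\|^2$. Hence Theorem 6 beats the constant-step lower bound $\Omega(1/(nk^2))$ by a factor $n$, up to logarithms. It also shows that Theorem 3 is sharp in $n$ and $k$ up to logarithms.

## 7. Applications

### 7.1. Inconsistent Systems and Kernel Regression

Let $A\in\mathbb C^{n\times d}$ have full column rank and rows $a_i$, and let $y\in\mathbb C^n$. For example, $A$ may hold the values of $d$ reproducing kernels at $n$ sample points. The components $f_i(z)=\frac n2|a_iz-y_i|^2$ give the Kaczmarz-type update
$$z\leftarrow z-\eta_tn(a_iz-y_i)a_i^* .$$
This is a quadratic problem with $\kappa=n\max_i\|a_i\|^2/\sigma_{\min}(A)^2$. By Theorem 2 and (2), $C\kappa\log^{13/2}(\kappa/\varepsilon)$ sweeps bring the iterate within $2\varepsilon R$ of the least-squares solution, whether or not $Az=y$ is consistent.

### 7.2. Real-Analytic Losses

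Suppose the $f_i$ are real-analytic on $\mathbb R^d$, $\nabla^2F\succeq2\mu I$, and $z^{(0)}$ is real. Regularized logistic regression is an example. Let $g_i$ be the holomorphic extension of $\nabla f_i$, and take
$$U=\{x+iy:\ \|x-z_*\|<\|z^{(0)}-z_*\|+1,\ \|y\|<2R\}.$$
For small $R\le\frac12$, compactness gives Assumption 1 and the bound $\langle Dg(z)w,w\rangle_{\mathbb R}\ge\mu\|w\|^2$ on $U$. Since $U$ is convex, Assumption 2 follows. The real gradient flow does not increase the distance to $z_*$, which gives Assumption 3. Thus Theorem 2 applies.

### 7.3. Limitations

Theorem 2 is a complexity statement. Its constants are far too large for practice, and it does not compete with variance reduction. We do not claim that its exponent $13/2$, or the exponent $2$ in Theorem 4, is sharp. We do not treat averaged iterates, real steps above the stated thresholds, or the dependence on $n$ for the cyclic order with real steps.

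## Appendix A. Complex SGD Proofs

**Proposition 1** (One Block). *There is an absolute constant $h\in(0,1)$ with the following property. Let $(\xi,x)\mapsto S_\xi(x)\in\mathbb C^d$ be holomorphic on $\mathbb D\times B_1$, with $\|S_\xi(x)-x\|\le|\xi|$. Let $V=\partial_\xi S_\xi|_{\xi=0}$, and let $\Phi_\tau$ be the flow of $V$. For every $K\geq 1$ we have $|h\gamma(\theta_j)|<1$, the sequence*
$$x_{-J}=0,\qquad x_{j+1}=S_{h\gamma(\theta_j)}(x_j)$$
*is well defined, and $\|x_J-\Phi_h(0)\|\le e^{-K}$.*

The constants $C$ below do not depend on $h$, and we decrease $h$ finitely many times. By the Schwarz lemma,
$$\|V\|\le1,\qquad\|S_\xi(x)-x-\xi V(x)\|\le2|\xi|^2.\tag{3}$$
In particular, $\Phi_\tau(0)$ is holomorphic for $|\tau|<1$ and has norm at most $|\tau|$.

### A.1. Estimates for the Schedule

Put $r=1/(12K)$ and
$$\Omega=\{\theta:\ |\operatorname{Re}\theta|\le\Theta,\ \ 0\le\operatorname{Im}\theta\le K,\ \ \operatorname{dist}(\theta,2\pi\mathbb Z)\ge2r\}.$$
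This is a rectangle with half-disks removed from its lower side, so it is simply connected. Define
$$\varphi(\theta)=K^{-1}e^{-(\operatorname{Re}\theta)^2/(2K^2)},\qquad\varphi_m=\max_{|\operatorname{Re}\theta-2\pi m|\le\pi}\varphi(\theta).$$
Then $\sum_{m\in\mathbb Z}\varphi_m\le C$.

We have $b=(\rho-\zeta)/(1-\rho\zeta)$ with $\zeta=\rho e^{i\theta}$, so $|b|\le1$ for $\operatorname{Im}\theta>-1/K$. The Schwarz lemma gives $|b(\theta)|\le K|\theta-2\pi m|$ whenever $|\theta-2\pi m|<1/K$.

For $\theta_0$ in the full rectangle, let $\alpha(\theta_0)=\sup_{|\theta-\theta_0|<r}|h\gamma(\theta)|$. On this disk, $(\operatorname{Re}\theta)^2\ge\frac12(\operatorname{Re}\theta_0)^2-1$ and $|\operatorname{Im}\theta|\le K+1$. Therefore
$$\alpha(\theta_0)\le\frac{Ch}Me^{-\operatorname{Im}\theta_0}\varphi(\theta_0),\qquad |N'(\theta_0)|\,\alpha(\theta_0)\le Ch\varphi(\theta_0),\tag{4}$$
where the second bound uses $|N'(\theta_0)|\le Me^{\operatorname{Im}\theta_0}$. If $\operatorname{dist}(\theta_0,2\pi\mathbb Z)\le3r$, then $|b|\le\frac13$ on the disk, and both bounds in (4) gain a factor $3^{-K}$.

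For $\theta_0\in\Omega$, define
$$\nu(\theta_0)=\sup_{|\theta-\theta_0|<r}\frac1{r|N'(\theta)|},\qquad q(\theta_0)=12K\big(\nu(\theta_0)+2\alpha(\theta_0)\big).$$
We have $N'=\frac{2M}\pi\sin^2\frac\theta2$ and $|\sin\frac\theta2|\ge\operatorname{dist}(\theta,2\pi\mathbb Z)/\pi$. Hence $12K\nu\le6\pi^3K/(Mr^3)<0.33$. When $\operatorname{Im}\theta_0=K$, we also have $|\sin\frac\theta2|\ge ce^{K/2}$ on the disk. For small $h$ it follows that
$$q\le e^{-1}\ \text{ on }\Omega,\qquad q\le Ce^{-K}\ \text{ on the top side of }\Omega.\tag{5}$$

Finally, the identity $N'=-\frac M{2\pi}e^{-i\theta}(1-e^{i\theta})^2$ gives
$$\gamma(\theta)N'(\theta)=p(\theta)\chi(e^{i\theta}),\qquad p(\theta)=\frac{e^{-\theta^2/K^2}}{\sqrt\pi K},\qquad\chi(\zeta)=e(1-\zeta)^2\Big(\frac{\rho(1-\zeta)}{1-\rho^2\zeta}\Big)^K.\tag{6}$$
Here $\chi(0)=1$ and $|\chi|\le4e$ on $\mathbb D$, so $|\chi(\zeta)-1|\le C|\zeta|$.

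### A.2. Embedding the Epochs in a Flow

Put $u(\theta,x)=S_{h\gamma(\theta)}(x)-x$. The next lemma is a local form of the classical embedding of a near-identity analytic map in a flow [17, 18].

**Lemma 1.** *There is a holomorphic map $\psi$ on $\{\operatorname{dist}(\theta,\Omega)<r/2\}\times B_{1/2}$ such that the following hold for each $\theta_0\in\Omega$, with $\alpha=\alpha(\theta_0)$ and $q=q(\theta_0)$.*

1. *For $x\in B_{1/2}$, we have $\|\psi(\theta_0,x)\|\le2\alpha$ and $\|\psi(\theta_0,x)-u(\theta_0,x)\|\le2q\alpha$.*
2. *For $\|x\|\le\frac14$, the solution of $\dot\theta=1/N'(\theta)$, $\dot y=\psi(\theta,y)$ starting at $(\theta_0,x)$ satisfies*
$$\|y(1)-S_{h\gamma(\theta_0)}(x)\|\le e^{-K}\alpha .$$

*Proof.* Give $\mathbb C\times\mathbb C^d$ the norm $\max(|\theta|/r,\|x\|)$, and let $\mathcal P_\lambda$ be the open ball of radius $\lambda$ about $(\theta_0,0)$. Put $\delta=1/(4K)$ and $\omega=\nu(\theta_0)+2\alpha$. Then $3\omega/\delta=q\le e^{-1}$.

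Let $\psi$ be holomorphic and bounded by $2\alpha$ on $\mathcal P_\lambda$, where $\lambda\le1$. The field $(1/N',\psi)$ has norm at most $\omega<\delta$. Its trajectory $w(t)$ from a point $w_0\in\mathcal P_{\lambda-2\delta}$ therefore stays in $\mathcal P_{\lambda-\delta}$ for $0\le t\le1$. Define the holomorphic map
$$\mathcal R\psi(w_0)=\int_0^1\big[\psi(w(t))-\psi(w_0)\big]\,dt .$$
The displacement of $x$ in unit time is $\psi+\mathcal R\psi$.

Let $\tilde\psi$ be a second such map, with trajectory $\tilde w$, and let $D=\sup_{\mathcal P_\lambda}\|\psi-\tilde\psi\|$. By Cauchy's estimate, $\psi-\tilde\psi$ and $\tilde\psi$ have Lipschitz constants at most $D/\delta$ and $2\alpha/\delta\le\frac12$ on $\mathcal P_{\lambda-\delta}$. The two trajectories have the same $\theta$-component. Thus $\sup\|w-\tilde w\|\le D+\frac12\sup\|w-\tilde w\|$, so $\sup\|w-\tilde w\|\le2D$. Consequently, on $\mathcal P_{\lambda-2\delta}$,
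$$\|\mathcal R\psi-\mathcal R\tilde\psi\|\le\frac D\delta\,\omega+\frac{2\alpha}\delta\,2D\le qD .$$

Set $\psi_0=0$ and $\psi_1=u$ on $\mathcal P_1$. For $1\le i\le K$, set $\psi_{i+1}=u-\mathcal R\psi_i$ on $\mathcal P_{1-2i\delta}$. Since $\mathcal R0=0$, induction gives
$$\|\psi_{i+1}-\psi_i\|\le q^i\alpha,\qquad\|\psi_{i+1}\|\le\frac\alpha{1-q}\le2\alpha .$$
Take $\psi=\psi_K$. Summing the differences gives the first claim. On $\mathcal P_{1/2}$ we have $\psi+\mathcal R\psi-u=\psi_K-\psi_{K+1}$, which gives the second.

The recursion does not involve the center $\theta_0$. By induction on $i$ and uniqueness of trajectories, the maps built around two centers agree where both are defined. They therefore define a single map $\psi$. ∎

### A.3. Moving the Contour

*Proof of Proposition 1.* Put $X(\theta,x)=N'(\theta)\psi(\theta,x)$. By (4) and Lemma 1, $\|X\|\le Ch\varphi(\theta)$ on $\Omega\times B_{1/2}$. By Cauchy's estimate, $X(\theta,\cdot)$ is $Ch\varphi(\theta)$-Lipschitz on $\overline B_{1/4}$.

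Each point of $\Omega$ can be reached from $-\Theta$ by following the lower boundary and then moving vertically. Along such a path, $\int\varphi\,|d\theta|\le C$.

Consider the continuous maps $y:\Omega\to\overline B_{1/4}$ that are holomorphic in the interior. By Cauchy's theorem, the operator
$$y\longmapsto\int_{-\Theta}^\theta X(\theta',y(\theta'))\,d\theta'$$
does not depend on the path in $\Omega$. For small $h$ it is a contraction of this set in the supremum norm. Its fixed point $y$ solves $y'=X(\theta,y)$ on all of $\Omega$, with $y(-\Theta)=0$. We compute $y(\Theta)$ along the two halves of the boundary.

*The upper route.* On the vertical sides, $\varphi\le K^{-1}e^{-K}$. Hence $y$ changes by at most $Che^{-K}$ along each of them.

On the top side, Lemma 1 and (3)–(6) give
$$\|X(\theta,x)-hp(\theta)V(x)\|\le|N'|(2q\alpha+2\alpha^2)+h|p|\,|\chi-1|\le Che^{-K}\varphi(\theta),$$
because $|p|\le C\varphi$ there. Let $\tau(\theta)=h\int_{-\Theta+iK}^\theta p$, so that $|\tau|\le Ch\le\frac14$. The function $\Phi_{\tau(\theta)}(0)$ solves $\tilde y'=hpV(\tilde y)$. By Grönwall's inequality, it stays within $Che^{-K}$ of $y$ along the top side.

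The integral of $p$ over the whole line $\operatorname{Im}\theta=K$ is $1$, and the part with $|\operatorname{Re}\theta|>\Theta$ is $O(e^{-K})$. Therefore
$$\|y(\Theta)-\Phi_h(0)\|\le Che^{-K}.\tag{7}$$

*The lower route.* Each interval $|\theta-2\pi m|\le\pi$ contains at most $2M+1$ nodes $\theta_j$, so (4) gives $\sum_j\alpha(\theta_j)\le Ch$. For small $h$, all the $x_j$ are therefore defined and lie in $\overline B_{1/4}$.

For each $m$ with $|2\pi m|<\Theta$, let $j_-$ be the last index with $\theta_j\le2\pi m-2r$, and let $j_+$ be the first with $\theta_j\ge2\pi m+2r$. Both nodes lie within $3r$ of $2\pi m$, because $N'>1/r$ on $\Omega\cap\mathbb R$. Call the indices $j_-\le j<j_+$ *exceptional*. Set $y_j=y(\theta_{j_-})$ for these indices, and $y_j=y(\theta_j)$ for all others. Let
$$\Delta_j=\|y_{j+1}-S_{h\gamma(\theta_j)}(y_j)\| .$$

If $j$ is not exceptional, then $[\theta_j,\theta_{j+1}]\subset\Omega$. With $\theta(t)=N^{-1}(j+t)$, the pair $(\theta(t),y(\theta(t)))$ solves the system in Lemma 1. Hence $\Delta_j\le e^{-K}\alpha(\theta_j)$.

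For the exceptional indices near $2\pi m$, we use the extra factor $3^{-K}$ in (4). It applies at the nodes and along the lower boundary from $\theta_{j_-}$ to $\theta_{j_+}$, so
$$\sum_{j_-\le j<j_+}\Delta_j\le\sum_{j_-\le j<j_+}\alpha(\theta_j)+\|y(\theta_{j_+})-y(\theta_{j_-})\|\le Ch3^{-K}\varphi_m .$$
Altogether, $\sum_j\Delta_j\le Che^{-K}$. By Cauchy's estimate, $S_\xi$ is $(1+2|\xi|)$-Lipschitz on $B_{1/2}$. Thus
$$\|x_J-y(\Theta)\|\le e^{Ch}\sum_j\Delta_j\le Che^{-K}.$$
Combining this with (7) and decreasing $h$ once more proves the proposition. ∎

### A.4. Convergence in Polylogarithmic Time

*Proof of Theorem 2.* Let $\hat z_m$ be the iterate after $m$ blocks. Put $\tau_m=mh/(2\Lambda)$ and $e_m=\|\hat z_m-z(\tau_m)\|$.

Suppose $e_m\le R$, so that $B(\hat z_m,R)\subset U$. Use the coordinates $z=\hat z_m+\frac R2x$, and let $S_\xi$ be one epoch with step size $\xi/(2n\Lambda)$. Each step moves $x$ by at most $|\xi|/n$. An epoch started in $B_1$ therefore stays in $B_2$, and $S$ satisfies the hypotheses of Proposition 1 with $V=-g/G$. In the original coordinates, $\Phi_h$ is the gradient flow for time $h/(2\Lambda)$.

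By Assumption 2, this flow shrinks the distance between two trajectories in $U$ by at least the factor $e^{-a}$. Hence
$$e_{m+1}\le e^{-a}e_m+\tfrac R2e^{-K}.$$
Since $e_0=0$ and $1-e^{-a}\ge a/2$, induction gives $e_m\le Re^{-K}/a\le\varepsilon R$ for every $m$. This also justifies the supposition $e_m\le R$.

Finally, $\|z(\tau_m)-z_*\|\le e^{-am}\|z^{(0)}-z_*\|$. Taking $m=\lceil a^{-1}\log\frac1\varepsilon\rceil$ gives the error bound, and the number of epochs is $2Jm\le C\kappa_0\log^{13/2}(\kappa_0/\varepsilon)$. ∎

## Appendix B. Lower Bound Proofs

Give half of the components the sign $s=1$ and the other half $s=-1$. Write $s_t$ for the sign used at step $t$. In every problem below, $z_*=0$.

### B.1. Non-Negative Steps

As in [3], we follow a quantity that no order can decrease quickly. Ours is quadratic, and it is chosen so that its first-order change does not depend on $s$.

*Proof of Theorem 3.* Start at $(1,0)$ and take
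$$f_s(x,y)=\tfrac12x^2+\tfrac32y^2-sxy-sx.\tag{8}$$
The Hessians have eigenvalues $2\pm\sqrt2$. With $X=sx$, one step changes $x$ by $\eta s(1-X+y)$ and $y$ by $\eta(X-3y)$.

Let $W=\frac12(x^2-y^2)-y$. Expanding, its new value is
$$W^+=(1-3\eta)W+\frac\eta2(X^2+3y^2)+\frac{\eta^2}2\big[(1-X+y)^2-(X-3y)^2\big].$$
We have $\eta\ge5\eta^2$, together with the identity
$$5(X^2+3y^2)+(1-X+y)^2-(X-3y)^2=3(X+y)^2+(1-X+y)^2+X^2+3y^2 .$$
By Cauchy–Schwarz applied to $1=(1-X+y)+X-y$, the last three terms sum to at least $\frac37$. Therefore
$$W^+\ge(1-3\eta)W+\tfrac15\eta^2 .$$

If $W\ge w>0$, then $W^+\ge w-3\eta w+\frac15\eta^2\ge w-\frac{45}4w^2$. For $w=\frac1{23(t+1)}$, the right side is at least $\frac1{23(t+2)}$. Initially $W=\frac12$, so $W\ge\frac1{23(T+1)}$ after $T$ steps. The theorem follows because $W\le\frac32\|z\|$ whenever $\|z\|\le1$. ∎

### B.2. Signed Steps

*Proof of Theorem 4.* For $\beta\in[-1,1]$, consider
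$$f_s(x,y)=\tfrac12x^2+y^2-\beta sxy-sx,$$
started at $(0,0)$ or at $(0,1)$. The Hessians lie between $0$ and $3I$. Suppose that every one of these runs ends with error less than $\varepsilon=1/(400T^2)$.

Put $q_t=\prod_{v=t+1}^T(1-2\eta_v)\ge0$. The run with $\beta=0$ from $(0,1)$ shows that $q_0<\varepsilon$.

For the runs from $(0,0)$, let $x_t$ be the first coordinate at $\beta=0$. Let $Y_t$ be the derivative of the second coordinate with respect to $\beta$ at $\beta=0$. The final second coordinate is a polynomial in $\beta$ of degree at most $T$, bounded by $\varepsilon$ on $[-1,1]$. Bernstein's inequality gives $|Y_T|\le T\varepsilon$. The recursions are
$$d_t:=x_t-x_{t-1}=\eta_t(s_t-x_{t-1}),\qquad Y_t=(1-2\eta_t)Y_{t-1}+\eta_ts_tx_{t-1}.$$
They imply $x_t^2-2Y_t=(1-2\eta_t)(x_{t-1}^2-2Y_{t-1})+d_t^2$, and hence
$$\sum_{t=1}^Tq_td_t^2=x_T^2-2Y_T\le3T\varepsilon .$$
Every term on the left is non-negative because the steps are real.

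Let $t_0<T$ be the last index with $q_{t_0}<\frac12$. By Cauchy–Schwarz,
$$\sum_{t>t_0}|d_t|\le\sqrt{6T^2\varepsilon}<\tfrac18 .$$
Thus $|x_t|\le\varepsilon+\frac18<\frac12$ for $t\ge t_0$, and so $|\eta_t|\le2|d_t|$ for $t>t_0$. It follows that $\sum_{t>t_0}|\eta_t|<\frac14$. Then $q_{t_0}\ge1-2\sum_{t>t_0}|\eta_t|>\frac12$, a contradiction. ∎

### B.3. Random Reshuffling

*Proof of Theorem 5.* Add the terms $\sum_{\lambda=1}^2\big(\frac\lambda2u_\lambda^2-su_\lambda\big)$ to (8), and start at $(u_1,u_2)=(0,1)$. By Theorem 3, the coordinates $(x,y)$ contribute at least $c/(nk)^2$.

Put $p_t(\lambda)=\prod_{v=t+1}^T(1-\lambda\eta_v)$, $w_t=\eta_tp_t(1)$ and $w'_t=\eta_tp_t(2)$. For an epoch $E$, let $\bar w$ and $\bar w'$ be the means of these weights over $E$, and set
$$V_E=\sum_{t\in E}\big[(w_t-\bar w)^2+(w'_t-\bar w')^2\big],\qquad m_E=\sum_{t\in E}w'_t .$$
The signs have mean zero. Distinct signs in one epoch have covariance $-1/(n-1)$, and different epochs are independent. At time $T$ we therefore have
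$$\mathbb E(u_1^2+u_2^2)=p_0(2)^2+\frac n{n-1}\sum_EV_E .$$
We may assume $p_0(2)\le\frac12$, since otherwise the first term suffices. Telescoping then gives $\sum_Em_E=\frac12(1-p_0(2))\in[\frac14,\frac12]$.

We claim that $V_E\ge m_E^4/(128n)$. Drop the subscript $E$. The claim is clear unless $m>0$ and $V\le m^2/(8n)$, so assume both. The ratios $\rho_t=p_t(2)/p_t(1)$ lie in $(0,1]$ and satisfy
$$w'_t=\rho_tw_t,\qquad\rho_t-\rho_{t-1}=\frac{\rho_t\eta_t}{1-\eta_t}\ge w'_t .$$
For $t$ in the first half of the epoch, Cauchy–Schwarz gives
$$\rho_{t+n/2}-\rho_t\ge\frac m2-\sqrt{\frac{nV}2}\ge\frac m4 .$$
Pairing $t$ with $t+n/2$, we obtain $\sum_{t\in E}(\rho_t-\zeta)^2\ge nm^2/64$ for every real $\zeta$.

On the other hand, $\bar w\rho_t-\bar w'=\rho_t(\bar w-w_t)+(w'_t-\bar w')$, and $\bar w\ge\bar w'=m/n$. Hence
$$2V\ge\bar w^2\sum_{t\in E}\Big(\rho_t-\frac{\bar w'}{\bar w}\Big)^2\ge\frac{m^4}{64n},$$
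which proves the claim.

By convexity, $\sum_Em_E^4\ge4^{-4}k^{-3}$. Thus $\sum_EV_E\ge2^{-15}/(nk^3)$. ∎

## Appendix C. Single Shuffling Proof

We use the familiar fact that a smooth window averages a periodic sequence very accurately (compare [19]). We also need a moment bound.

**Lemma 2.** *Let matrices $B_i$ and vectors $\xi_i$ satisfy $\sum_iB_i=0$, $\sum_i\xi_i=0$, $\|B_i\|\le L$ and $\|\xi_i\|\le\sigma$. Let $D_{ij}$ be fixed matrices of norm at most $D$, and let $\varpi$ be a uniform permutation of $\{1,\dots,n\}$. Then*
$$\mathbb E\Big\|\sum_{i,j=1}^nB_{\varpi(i)}D_{ij}\,\xi_{\varpi(j)}\Big\|^2\le C(nLD\sigma)^2 .$$

*Proof.* Expand the square over quadruples $(i,j,i',j')$. Each term has modulus at most $(LD\sigma)^2$. Call an index *single* if it occurs exactly once in the quadruple.

Fix a single index, and condition on the images of the other $e\le\min(3,n-1)$ distinct indices. Its image is uniform on the remaining $n-e\ge n/4$ values, while the sum of the term over all $n$ values vanishes. The conditional expectation is therefore $-1/(n-e)$ times a sum of $e$ terms. In each of these, the single index has been merged with another index, and the two matrices $D_{ij},D_{i'j'}$ are unchanged.

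This operation gains a factor $C/n$ and removes at most two single indices. Repeating it, a quadruple with $p$ single indices has expectation at most $Cn^{-p/2}(LD\sigma)^2$ in modulus. There are at most $Cn^{p+(4-p)/2}$ such quadruples. Summing over $p$ proves the lemma. ∎

*Proof of Theorem 6.* Put $\bar\eta=32\ell^{3/2}/(\mu T)$ and $\omega=\pi\ell/T$. The hypothesis on $k$ gives $\ell\ge2$ and
$$n\big(\bar\eta L+(\ell+1)\omega\big)\le e^{-1}.\tag{9}$$
Let $\xi_i=g_i(z_*)$ and $B_i=A_i-H$. These satisfy the hypotheses of Lemma 2. Define $u_0=0$ and
$$u_t=(I-\eta_tH)u_{t-1}-\eta_t\xi_{i_t},\qquad P_t=(I-\eta_TA_{i_T})\cdots(I-\eta_{t+1}A_{i_{t+1}}).$$
Then $\|P_t\|\le1$ and $\|P_t-P_{t-1}\|\le\bar\eta L$. Subtracting the recursion for $u_t$ from (1) gives
$$z^{(T)}-z_*=P_0(z^{(0)}-z_*)+u_T-\sum_{t=1}^TP_t\,\eta_tB_{i_t}u_{t-1}.\tag{10}$$

*The first term.* Consider an epoch on which $\eta_t\ge\bar\eta/2$, and number its steps $1,\dots,n$. For any $v_0$, put
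$$v_t=(I-\eta_tA_{i_t})v_{t-1},\qquad Z=\sum_{t=1}^n\eta_t\|A_{i_t}^{1/2}v_{t-1}\|^2 .$$
Then $\|v_n\|^2\le\|v_0\|^2-Z$, and Cauchy–Schwarz gives $\|v_t-v_0\|^2\le n\bar\eta LZ\le Z$. Hence
$$\tfrac12\bar\eta n\mu\|v_0\|^2\le\sum_{t=1}^n\eta_t\|A_{i_t}^{1/2}v_0\|^2\le2Z+2n\bar\eta LZ\le4Z .$$
Such an epoch therefore multiplies squared norms by at most $e^{-\bar\eta n\mu/8}$.

Since $\cos^\ell x\ge1-\ell x^2/2$ for $|x|\le1$, we have $\eta_t\ge\bar\eta/2$ whenever $|t-T/2|\le T/(\pi\sqrt\ell)$. This range contains at least $2k/(\pi\sqrt\ell)-2\ge k/(2\sqrt\ell)$ complete epochs. Thus $\|P_0\|^2\le e^{-2\ell}\le T^{-2}$.

*The second term.* Set $\eta_t=0$ for integers $t$ outside $[1,T]$. Let $Q_t=\prod_{v>t}(I-\eta_vH)$ and $w_t=\eta_tQ_t$, so that $u_T=-\sum_tw_t\xi_{i_t}$. With $\Delta$ the backward difference, $\Delta Q_t=Hw_t$.

The function $\sin^\ell(\pi t/T)$, extended by zero outside $[0,T]$, has a Lipschitz derivative of order $\ell-1$. For $j\le\ell$, its $j$-th derivative is bounded by $\omega^j$ almost everywhere. Hence $|\Delta^j\eta_t|\le\bar\eta\omega^j$. The discrete Leibniz rule and induction on $j$ give
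$$\|\Delta^jQ_t\|\le(\bar\eta L+j\omega)^j,\qquad\|\Delta^jw_t\|\le\bar\eta\big(\bar\eta L+(j+1)\omega\big)^j\qquad(0\le j\le\ell).$$

The sequence $\xi_{i_t}$ extends to an $n$-periodic sequence with mean zero. Any such sequence is the difference of another one whose supremum norm is at most $n$ times as large. Summing by parts $\ell$ times and using (9), we get
$$\|u_T\|\le n^\ell\sigma\sum_t\|\Delta^\ell w_t\|\le(T+\ell)\,\bar\eta\sigma e^{-\ell}\le2\bar\eta\sigma .$$

*The third term.* Let $\varpi$ be the permutation drawn by single shuffling. Grouping the steps by their position in the epoch gives $u_{t-1}=\sum_{j=1}^nC_{t,j}\,\xi_{\varpi(j)}$, where the $C_{t,j}$ are deterministic polynomials in $H$.

Along an eigenvector of $H$ with eigenvalue $\lambda$, the weight of step $v$ is
$$-\eta_v\,\mathbf 1_{\{1\le v<t\}}\prod_{v<v'<t}(1-\lambda\eta_{v'}).$$
Up to sign, this is a product of two non-negative unimodal sequences in $v$, bounded by $\bar\eta$ and by $1$. Its total variation is therefore at most $4\bar\eta$, which gives $\|C_{t,j}-C_{t,1}\|\le4\bar\eta$. Since $\sum_j\xi_j=0$, we may replace $C_{t,j}$ by $C_{t,j}-C_{t,1}$.

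Fix an epoch, and let $Y_m$ be the sum of $\eta_tB_{i_t}u_{t-1}$ over its first $m$ steps. Lemma 2 with $D=4\bar\eta^2$ gives
$$(\mathbb E\|Y_m\|^2)^{1/2}\le Cn\bar\eta^2L\sigma .$$
By summation by parts, this epoch contributes at most $\|Y_n\|+\bar\eta L\sum_{m<n}\|Y_m\|$ to the norm of the last term of (10). We have $n\bar\eta L\le1$, and there are $k$ epochs. By Minkowski's inequality, the root mean square of that term is at most
$$CT\bar\eta^2L\sigma\le\frac{C\kappa\sigma\ell^3}{\mu T}.$$
Adding the three bounds proves the theorem. ∎
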